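\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Bounded steepest descent sequences for quasi-convex criteria:
full convergence characterizes Riemannian costs in dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
We consider the inexact steepest descent method with Armijo's rule for continuously differentiable quasi-convex multicriteria problems in $\R^n$. The cost of a direction is half the square of a smooth, strictly convex norm, which depends in a locally Lipschitz way on the current point. If all these norms come from inner products, we prove that every sequence generated with scalarization compatible directions converges to a critical Pareto point, provided that it has an accumulation point. For $n\geq3$, every other cost admits a bounded divergent sequence. The proof rests on a quasi-Fej\'er principle that needs no Lyapunov function adapted to the metric. It also shows that, almost surely, bounded sequences of the stochastic subgradient method for a convex function converge to a minimizer under any locally Lipschitz, symmetric positive definite, state dependent preconditioner. Here the second moments are locally bounded and the steps satisfy $\sum t_k=\infty$ and $\sum t_k^2\log (k+2)<\infty$.

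\section{Introduction}

Steepest descent with Armijo's rule has critical accumulation points for any continuously differentiable objective. When the objective has a minimizer, the whole sequence converges in the convex case (Burachik et al.~\cite{BGIS}) and in the quasi-convex case (Kiwiel and Murty~\cite{KM}). The multicriteria method is due to Fliege and Svaiter~\cite{FS}. Its full convergence was obtained for convex criteria by Gra\~na Drummond and Svaiter~\cite{GS}, and for quasi-convex criteria in \cite{BFO,BLM}. Bento, Cruz Neto, Oliveira and Soubeyran~\cite{BCOS} covered inexact, scalarization compatible directions. They read the term $(1/2)\|v\|^2$ of the direction subproblem as the exploration cost $c_x(v)$ of an agent in situation $x$.

These proofs, like the classical one for the stochastic subgradient method (see \cite{RS}), show that the squared distance to any point better than all iterates decreases up to summable errors. The argument breaks down for the cost $(1/2)\ip{G(x)v}{v}$, that is, for the preconditioned or natural gradient $G(x)^{-1}\nabla f(x)$ (see \cite{Amari}). One would need a function with gradient $G(x)(x-y)$. Alvarez, Bolte and Brahic~\cite{ABB} showed that, for smooth $G$, such functions exist for all $y$ only when $G$ is a Hessian. Other convergence results assume one of the following:
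\begin{itemize}
\item[-] the successive metrics are monotone up to summable errors \cite{CV,BBR};
\item[-] the criteria are quasi-convex along the geodesics of the metric itself \cite{BFO,WWL};
\item[-] a \L ojasiewicz inequality holds, and forces finite length \cite{AMA}.
\end{itemize}
On the negative side, Bolte and Pauwels~\cite{BP} constructed divergent Hessian gradient curves that approach the boundary of the domain of the metric. Karimireddy et al.~\cite{KRSJ} showed that sign subgradient steps can fail on a nonsmooth convex function.

The present paper determines the costs for which full convergence survives in dimension at least three. We take $c_x(v)=(1/2)\|v\|_x^2$, where $\|\cdot\|_x$ is a smooth, strictly convex norm that is locally Lipschitz in $x$. We call the cost \emph{Riemannian} if every $c_x$ is a quadratic form. Convexity and quasi-convexity always refer to ordinary segments. We prove three results.
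\begin{itemize}
\item[i)] For every Riemannian cost and all $C^1$ quasi-convex criteria, a sequence generated with inexact, scalarization compatible directions converges as soon as it has an accumulation point (Theorem~\ref{th:full}).
\item[ii)] For every Riemannian cost, the projected stochastic subgradient method for one convex function converges to a minimizer, almost surely on the event that it is bounded. We assume locally bounded second moments, $\sum t_k=\infty$ and $\sum t_k^2\log(k+2)<\infty$. For a $C^1$ quasi-convex function it converges in the same sense to a stationary point (Theorem~\ref{th:stoch}).
\item[iii)] If $n\geq3$ and the cost fails to be quadratic at even one point, then the exact method has a bounded divergent sequence for some coercive $C^1$ quasi-convex function (Theorem~\ref{th:converse}).
\end{itemize}
We know of no earlier version of i) or ii) for general metrics, even for one criterion and without noise. The sequences involved can have infinite length (Remark~\ref{re:length}), so the errors caused by the variation of $G$ need not be absolutely summable.

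The idea is to regard the sum of these errors as the integral of a Lipschitz differential form along the path. Such an integral is controlled by the area that the path sweeps out. Where the errors are small, the path is nearly self-contracted, and it sweeps out little area by the length bound of \cite{MP,DDDL}. Thus the area and the errors control each other, and near an accumulation point the two estimates can be closed.

Section~\ref{sec:self} introduces exploration costs, and Section~\ref{sec:mp} recalls the multicriteria problem. The two methods are stated in Section~\ref{sec:methods}, and all the theorems are proved in Section~\ref{sec:conv}. Section~\ref{sec:vr} interprets them in the model of \cite{BCOS}.

\section{The Self Regulation Problem}\label{sec:self}

In the model of \cite{BCOS}, an agent in situation $x\in\R^n$ has unsatisfied needs $f_1(x),\ldots,f_m(x)$. The agent looks for a direction of change by weighing the smallest marginal improvement against a cost of exploration. We allow this cost to depend on the situation, and to favor some directions over others. Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is its closed unit ball, and $\|v\|_H^2:=\ip{Hv}{v}$.

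\begin{definition}\label{def:cost}
An exploration cost is a locally Lipschitz function $(x,v)\mapsto c_x(v)=(1/2)\|v\|_x^2$ on $\R^n\times\R^n$, where each $\|\cdot\|_x$ is a norm and each $c_x$ is strictly convex and differentiable. It is Riemannian if $c_x(v)=(1/2)\ip{G(x)v}{v}$ for symmetric positive definite matrices $G(x)$.
\end{definition}

For $x$ in a compact set, the norms $\|\cdot\|_x$ are uniformly equivalent to $\|\cdot\|$. The map $(x,v)\mapsto\nabla c_x(v)$ is continuous, by \cite[Theorem 25.7]{Rock}. By polarization, Riemannian costs correspond exactly to locally Lipschitz fields $G$ of symmetric positive definite matrices.

\section{The Multicriteria Problem}\label{sec:mp}

Let $F=(f_1,\ldots,f_m):\R^n\to\R^m$ be continuously differentiable, with Jacobian $JF$. The symbols $\preceq$ and $\prec$ denote componentwise inequalities. We consider the problem
\[
\min_{x\in\R^n}F(x).
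\]
A point $x$ is a \emph{critical Pareto point} if no $v$ satisfies $JF(x)v\prec0$. The function $F$ is \emph{quasi-convex} if every $f_i$ has convex sublevel sets. In that case, differentiation along the segment from $x$ to $y$ gives
\begin{equation}\label{eq:qc}
F(y)\preceq F(x)\quad\Rightarrow\quad JF(x)(y-x)\preceq0 .
\end{equation}

\section{Inexact Steepest Descent Methods with Exploration Costs}\label{sec:methods}

Fix an exploration cost and set
\begin{equation}\label{eq:sub}
\alpha(x):=\min_{v\in\R^n}\Big\{\max_i\ip{\nabla f_i(x)}{v}+c_x(v)\Big\}.
\end{equation}
The minimizer is unique, and we call it the \emph{exact direction}. The function $\alpha$ is nonpositive and upper semicontinuous, and it vanishes precisely at the critical Pareto points. The following notions are those of \cite{FS,GS,BCOS}, with $c_x$ in place of $(1/2)\|\cdot\|^2$.

\begin{definition}
Let $\sigma\in[0,1)$. A direction $v$ is $\sigma$-approximate at $x$ if
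\begin{equation}\label{eq:approx}
\max_i\ip{\nabla f_i(x)}{v}+c_x(v)\leq(1-\sigma)\alpha(x).
\end{equation}
It is scalarization compatible at $x$ if $\nabla c_x(v)=-JF(x)^tw$ for some $w\in\R^m_+$ with $\sum_iw_i=1$.
\end{definition}

The exact direction has both properties, the second being the optimality condition of (\ref{eq:sub}).

\begin{method}[Inexact steepest descent with Armijo's rule]\label{m1}
\hfill

\noindent{\sc Initialization.} Choose $\beta\in(0,1)$, $\sigma\in[0,1)$ and $x^0\in\R^n$.\\
{\sc Stop criterion.} Stop if $x^k$ is a critical Pareto point.\\
{\sc Iterative step.} Choose a $\sigma$-approximate, scalarization compatible direction $v^k$ at $x^k$. Let $t_k$ be the largest $t\in\{1,1/2,1/4,\ldots\}$ such that
\[
F(x^k+tv^k)\preceq F(x^k)+\beta t\,JF(x^k)v^k,
\]
and set $x^{k+1}:=x^k+t_kv^k$.
\end{method}

At a noncritical point, (\ref{eq:approx}) gives $JF(x^k)v^k\prec0$, so $t_k$ is well defined.

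The second method concerns a single criterion $f:\R^n\to\R$ observed with noise, a nonempty closed convex set $X\subset\R^n$, and a Riemannian cost. We assume that $f$ is either convex, with subdifferential $\partial f$, or $C^1$ and quasi-convex, with $\partial f:=\{\nabla f\}$.

\begin{method}[Stochastic subgradient steps]\label{m2}
Let $\{\mathcal F_k\}$ be a filtration, let $x^0\in X$, and let $t_k>0$ be deterministic steps. Let $\chi:\R^n\to\R$ be bounded on bounded sets. Given an $\mathcal F_{k+1}$-measurable vector $\hat g^k$ with
\[
g^k:=\mathbb E[\hat g^k\,|\,\mathcal F_k]\in\partial f(x^k),\qquad
\mathbb E[\|\hat g^k\|^2\,|\,\mathcal F_k]\leq \chi(x^k),
\]
set $x^{k+1}:=\argmin_{x\in X}\{t_k\ip{\hat g^k}{x}+c_{x^k}(x-x^k)\}$.
\end{method}

For $X=\R^n$ this is the iteration $x^{k+1}=x^k-t_kG(x^k)^{-1}\hat g^k$.

\section{Convergence Analysis}\label{sec:conv}

All sequences are assumed to be infinite, and we write $\Delta^k:=x^{k+1}-x^k$.

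\subsection{Partial Convergence Result}

The argument of \cite{FS,GS} applies to every exploration cost and uses no convexity.

\begin{proposition}\label{pr:partial}
Let $z$ be an accumulation point of a sequence generated by Method~\ref{m1}. Then:
\begin{itemize}
\item[i)] $\{F(x^k)\}$ is decreasing, and $f_i(x^k)-f_i(z)\geq\beta Q_k$ for all $i$ and $k$, where $Q_k:=\sum_{l\geq k}c_{x^l}(\Delta^l)$;
\item[ii)] $z$ is a critical Pareto point.
\end{itemize}
\end{proposition}
\begin{proof}
By (\ref{eq:approx}) and $t_k\leq1$, we have $f_i(x^k)-f_i(x^{k+1})\geq\beta t_kc_{x^k}(v^k)\geq\beta c_{x^k}(\Delta^k)$. Hence $F(x^k)$ decreases to $F(z)$, and summation gives item $i$.

Suppose that $\alpha(z)<0$. For $x^k$ near $z$, inequality (\ref{eq:approx}) shows that $v^k$ is bounded and that $\max_i\ip{\nabla f_i(x^k)}{v^k}\leq(1-\sigma)\alpha(z)/2$. Since $JF$ is uniformly continuous on compact sets, the corresponding steps $t_k$ are bounded away from zero. So $f_1$ drops by a fixed amount infinitely often, which contradicts item $i$.
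\end{proof}

\subsection{A Quasi-Fej\'er Principle for Variable Metrics}

In this subsection $\{x^k\}$ is an arbitrary sequence in $\R^n$. Put $h_j:=2^{-j}$ for $j\geq1$. We declare the index $0$ to be a \emph{$j$-mark}. The $j$-mark following a $j$-mark $a$ is the first $b>a$, if there is one, with $\|x^b-x^a\|\geq h_j$. If $\pi_j(k)$ denotes the last $j$-mark not exceeding $k$, then
\begin{equation}\label{eq:mark}
\|x^k-x^{\pi_j(k)}\|<h_j .
\end{equation}
A \emph{resolution} is a nondecreasing, unbounded sequence $\{\ell_k\}$ of positive integers. At time $k$, only the scales $h_j$ with $j\leq\ell_k$ will be examined.

The next definition is needed only for Method~\ref{m2}. The zero sequence satisfies it trivially.

\begin{definition}\label{def:negl}
Given a resolution and vectors $\xi^k\in\R^n$, put
\[
Z_j^k:=\sum_{i<k}\Big(\xi^i,\;h_j^{-1}\ip{\xi^i}{x^i-x^{\pi_j(i)}}\Big)\in\R^{n+1}.
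\]
Let $\nu_j(\varepsilon,s)$ be the supremum of the number of pairwise disjoint integer intervals $[a,b]$ with $a\geq s$, $\ell_a\geq j$ and $\|Z_j^b-Z_j^a\|>\varepsilon h_j$. The sequence $\{\xi^k\}$ is negligible if the series $\sum\xi^k$ and $\sum\ip{\xi^k}{x^k}$ converge, and $\sum_jh_j^2\nu_j(\varepsilon,0)<\infty$ for every $\varepsilon>0$.
\end{definition}

If $\nu_j(\varepsilon,0)$ is finite, then $\nu_j(\varepsilon,s)=0$ for large $s$. By dominated convergence, a negligible sequence satisfies
\begin{equation}\label{eq:tail}
\lim_{s\to\infty}\sum_jh_j^2\nu_j(\varepsilon,s)=0 .
\end{equation}

\begin{theorem}\label{th:principle}
Let $G$ be a locally Lipschitz field of symmetric positive definite matrices on $\R^n$. Let $z$ be an accumulation point of $\{x^k\}$, let $W$ be a neighborhood of $z$, and put $K:=\{k:x^k\in W\}$. Given a resolution $\{\ell_k\}$ and a negligible sequence $\{\xi^k\}$, put
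\[
\Phi_k(y):=\ip{G(x^k)\Delta^k-\xi^k}{x^k-y}.
\]
Suppose that there are numbers $\varphi_k\in\R$ and $\delta_k\geq0$ such that:
\begin{itemize}
\item[\rm(H1)] $\Phi_k(x^i)\leq\delta_k$ whenever $i,k\in K$ and $\varphi_i\leq\varphi_k$;
\item[\rm(H2)] $\sum_{k\in K}\ell_k(\|\Delta^k\|^2+\delta_k)<\infty$;
\item[\rm(H3)] every neighborhood of $z$ contains a point $y$, possibly $z$ itself, with
\[
\sum_{k\in K}\max\big\{0,\;\Phi_k(y)+h_{\ell_k}\|\Delta^k\|\big\}<\infty .
\]
\end{itemize}
Then $\{x^k\}$ converges to $z$.
\end{theorem}

The proof uses two lemmas. The first is a stable form of the length bound for self-contracted curves. This bound goes back to Manselli and Pucci~\cite{MP}, and we use the version \cite[Theorem 3.3]{DDDL}, which allows discontinuous curves. It provides a constant $\Gamma_n$ with the following property. If $p_0,\ldots,p_N\in\R^n$ satisfy $\|p_j-p_l\|\leq\|p_i-p_l\|$ whenever $i\leq j\leq l$, then
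\begin{equation}\label{eq:sc}
\sum_{i<N}\|p_{i+1}-p_i\|\leq\Gamma_n\operatorname{diam}\{p_0,\ldots,p_N\}.
\end{equation}

\begin{lemma}\label{le:stable}
Given $n$ and $\Lambda\geq1$, there are an integer $p\geq1$ and $\varepsilon_0>0$ with the following property, where $M:=2^p$ and $N:=M^2/2-1$. Let $H$ be symmetric with eigenvalues in $[\Lambda^{-1},\Lambda]$, and let $h>0$. Suppose that $\{p_0,\ldots,p_N\}\subset\R^n$ has diameter at most $2Mh$ and that $\|p_{i+1}-p_i\|\geq h$ for all $i<N$. Then there are $i\leq j\leq l$ with
\[
\|p_j-p_l\|_H>\|p_i-p_l\|_H+\varepsilon_0h .
\]
\end{lemma}
\begin{proof}
Choose $p$ so that $N>2\Gamma_n\Lambda M$. We may take $h=1$ and $p_0=0$. Suppose that no $\varepsilon_0$ works. By compactness, some admissible $H,p_0,\ldots,p_N$ satisfy $\|p_j-p_l\|_H\leq\|p_i-p_l\|_H$ for all $i\leq j\leq l$. Applying (\ref{eq:sc}) to the points $H^{1/2}p_i$ gives $N\Lambda^{-1/2}\leq2\Gamma_n\Lambda^{1/2}M$, a contradiction.
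\end{proof}

The second lemma bounds a line integral by an area. It is a dyadic chaining estimate in the manner of Young~\cite{Young}. Fix an integer $q\geq1$ and set
\begin{equation}\label{eq:mu}
\mu_k:=\sum_{\substack{q\leq j\leq\ell_k\\ k\ \text{is a $j$-mark}}}h_j^2\;+\;\ell_k\|\Delta^k\|^2+h_{\ell_k}\|\Delta^k\| .
\end{equation}

\begin{lemma}\label{le:chain}
Let $a\leq b$ and $q\leq j\leq\ell_a$. Let $\omega$ be an $\R^n$-valued map on the set
\[
E:=\{x^k,\ x^{\pi_i(k)}:\ a\leq k<b,\ i\geq j\}.
\]
If $\omega$ is $L$-Lipschitz and $\|\omega\|\leq Lh_j$ on $E$, then
\[
\Big|\sum_{a\leq k<b}\ip{\omega(x^k)}{\Delta^k}\Big|\leq18L\Big(h_j^2+\sum_{a\leq k<b}\mu_k\Big).
\]
\end{lemma}
\begin{proof}
Put $\omega_j(k):=\omega(x^{\pi_j(k)})$, and $\omega_i(k):=\omega(x^{\pi_i(k)})-\omega(x^{\pi_{i-1}(k)})$ for $i>j$. By (\ref{eq:mark}),
\[
\|\omega_i(k)\|\leq3Lh_i,\qquad
\Big\|\omega(x^k)-\sum_{i=j}^{\ell_k}\omega_i(k)\Big\|\leq Lh_{\ell_k}.
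\]
The remainders in the second inequality contribute at most $L\sum_k h_{\ell_k}\|\Delta^k\|$.

Fix $i\geq j$. Cut the interval $\{k\in[a,b):\ell_k\geq i\}$ at the $i$-marks and, if $i>j$, at the $(i-1)$-marks as well. On each resulting piece $[u,w)$ the vector $\omega_i(k)$ is constant, and $\|x^w-x^u\|\leq2h_i+\|\Delta^{w-1}\|$. Therefore
\[
\Big|\sum_{u\leq k<w}\ip{\omega_i(k)}{\Delta^k}\Big|
\leq3Lh_i\big(2h_i+\|\Delta^{w-1}\|\big)\leq9Lh_i^2+3L\|\Delta^{w-1}\|^2 .
\]
Now sum over all pieces and all $i$. Each $\|\Delta^k\|^2$ occurs at most $\ell_k$ times. The terms $9Lh_i^2$ of the first pieces add up to at most $18Lh_j^2$. Every other piece starts at an $i$-mark or an $(i-1)$-mark $u$ with $\ell_u\geq i$. We charge its $h_i^2$ to the corresponding term of $\mu_u$, and each such term is charged at most twice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:principle}]
Choose $\rho\in(0,1]$ with $z+2\rho B\subset W$. Choose $\Lambda\geq1$ so that, on this ball, $G$ is $\Lambda$-Lipschitz and has eigenvalues in $[\Lambda^{-1},\Lambda]$. Take $p,M,N,\varepsilon_0$ from Lemma~\ref{le:stable}. The letter $C$ denotes constants that depend only on $n$ and $\Lambda$. Let $R=h_q\leq\rho$. We shall require $R$ to be small, in terms of $n$ and $\Lambda$ only.

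Consider indices $s<T$ such that
\begin{equation}\label{eq:stay}
\ell_s\geq q,\qquad\|x^k-z\|\leq R\quad(s\leq k<T).
\end{equation}
For $j\geq q$, the set $I_j:=\{k\in[s,T):\ell_k\geq j\}$ is an interval, and $I_q=[s,T)$. Below, every set $E$ of Lemma~\ref{le:chain} lies in $z+2RB$.

For a symmetric positive definite $H$, a point $y$ and $\omega(x):=(H-G(x))(x-y)$, we have the identity
\begin{equation}\label{eq:id}
\tfrac12\|x^{k+1}-y\|_H^2-\tfrac12\|x^k-y\|_H^2
=\Phi_k(y)+\ip{\xi^k}{x^k-y}+\ip{\omega(x^k)}{\Delta^k}+\tfrac12\|\Delta^k\|_H^2 .
\end{equation}

\medskip\noindent
{\bf Step 1: many oscillations in a small region force an error.}
A \emph{$j$-window} is an interval $[a,b]\subset I_j$ whose endpoints are $j$-marks and which contains exactly $N+1$ $j$-marks. Write $h=h_j$. We claim that there is $\varepsilon=\varepsilon(n,\Lambda)>0$ such that, for $R\leq\varepsilon$, no $j$-window has all three of the following properties:
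\begin{itemize}
\item[a)] $\{x^a,\ldots,x^b\}$ has diameter at most $2Mh$;
\item[b)] $\sum_{a\leq k\leq b}(\|\Delta^k\|^2+\delta_k+h\mu_k)\leq\varepsilon h^2$;
\item[c)] $\|Z_j^w-Z_j^u\|\leq\varepsilon h$ whenever $a\leq u\leq w\leq b$.
\end{itemize}

Suppose that a window has them. Put $H:=G(x^a)$ and take $a\leq k_1\leq k_2\leq k_3\leq b$. Let $i$ minimize $\varphi_i$ over $[k_1,k_3]$, and put $y:=x^i$. We sum (\ref{eq:id}) over $u\leq k<w$, where $k_1\leq u\leq w\leq k_3$, and bound the four terms on the right.

By (H1) and b), the first and the last terms contribute at most $C\varepsilon h^2$.

For the second term, write $x^k-y=(x^k-x^{\pi_j(k)})+(x^{\pi_j(k)}-y)$. The second summand has norm at most $2Mh$, and it is constant on each of at most $N$ intervals. By c), the contribution is at most $(1+2MN)\varepsilon h^2$.

For the third term, all points of $E$ are within $3Mh$ of both $x^a$ and $y$. So Lemma~\ref{le:chain} applies with $L=9\Lambda M^2h$. By b) and $h\leq\varepsilon$, the contribution is at most $C\varepsilon h^2$.

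It follows that
\[
\|x^w-y\|_H\leq\|x^u-y\|_H+C\sqrt\varepsilon\,h .
\]
The choice $(u,w)=(i,k_3)$ gives $\|x^{k_3}-y\|_H\leq C\sqrt\varepsilon h$. The choice $(u,w)=(k_1,k_2)$ then gives
\[
\|x^{k_2}-x^{k_3}\|_H\leq\|x^{k_1}-x^{k_3}\|_H+3C\sqrt\varepsilon\,h .
\]
If $3C\sqrt\varepsilon\leq\varepsilon_0$, the iterates at the $j$-marks of the window contradict Lemma~\ref{le:stable}. This proves the claim, and we fix $\varepsilon$.

\medskip\noindent
{\bf Step 2: the area estimate.}
For $j\geq q$, let $m_j$ be the number of $j$-marks in $I_j$. Put $m_j:=0$ for $j<q$. There are $\lfloor m_j/(N+1)\rfloor$ pairwise disjoint $j$-windows, and each violates a), b) or c).

If $j<q+p$, then a) always holds, because $R\leq Mh_j$. If $j\geq q+p$, then a window violating a) contains a $(j-p)$-mark, by (\ref{eq:mark}) and $h_{j-p}=Mh_j$. This mark belongs to $I_j\subset I_{j-p}$. In both cases, since $N+1=M^2/2$,
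\[
m_j\leq\frac{M^2}2\Big(1+m_{j-p}+\nu_j(\varepsilon,s)
+\frac1{\varepsilon h_j^2}\sum_{k\in I_j}\big(\|\Delta^k\|^2+\delta_k+h_j\mu_k\big)\Big).
\]
Introduce the finite quantities
\[
A:=\sum_{j\geq q}h_j^2m_j,\qquad
\mu:=\sum_{s\leq k<T}\mu_k,\qquad
P:=\sum_{s\leq k<T}h_{\ell_k}\|\Delta^k\|,
\]
\[
\eta_s:=\sum_{k\in K,\,k\geq s}\ell_k(\|\Delta^k\|^2+\delta_k)+\sum_jh_j^2\nu_j(\varepsilon,s).
\]
By (H2) and (\ref{eq:tail}), $\eta_s\to0$ as $s\to\infty$. Multiply the bound for $m_j$ by $h_j^2$ and sum over $j\geq q$. Each $k$ lies in at most $\ell_k$ of the sets $I_j$, and $\sum_{j\geq q}h_j=2R$. Hence
\[
A\leq\tfrac12A+C(R^2+\eta_s+R\mu).
\]
On the other hand, $\mu\leq A+\eta_s+P$ by (\ref{eq:mu}). For small $R$, the term $R\mu$ can be absorbed, and we obtain
\begin{equation}\label{eq:area}
\mu\leq C(R^2+\eta_s+P).
\end{equation}

\medskip\noindent
{\bf Step 3: the sequence cannot leave the ball.}
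Take $y$ as in (H3) with $\|y-z\|\leq R^2$. Put $H:=G(z)$ and sum (\ref{eq:id}) over $s\leq k<T$. Lemma~\ref{le:chain} applies with $j=q$ and $L=6\Lambda R$. Together with (\ref{eq:area}), it gives
\[
\tfrac12\|x^T-y\|_H^2+P\leq\tfrac12\|x^s-y\|_H^2+\eta_s'+C\eta_s+CR(R^2+P).
\]
Here $\eta_s'$ is the tail from $s$ of the series in (H3), plus $\sup_{w>s}|\sum_{s\leq k<w}\ip{\xi^k}{x^k-y}|$. It does not depend on $T$, and it tends to zero. For $CR\leq1$, the terms in $P$ can be dropped from both sides.

Since $z$ is an accumulation point, we can fix $s$ with $\ell_s\geq q$, $\|x^s-z\|\leq R^2$ and $\eta_s+\eta_s'\leq R^3$. For this $s$ and small $R$, condition (\ref{eq:stay}) implies
\[
\|x^T-z\|^2\leq CR^3\leq R^2 .
\]
By induction on $T$, we have $\|x^k-z\|\leq R$ for all $k\geq s$. As $R$ can be arbitrarily small, the proof is complete.
\end{proof}

\subsection{Full Convergence}

For Method~\ref{m1}, square summability of the steps is immediate, but (H2) asks for more. The gain comes from Armijo's rule, which places a ball of controlled radius inside each sublevel set.

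\begin{theorem}\label{th:full}
Let the exploration cost be Riemannian, and let $F$ be continuously differentiable and quasi-convex. If a sequence generated by Method~\ref{m1} has an accumulation point, then it converges to a critical Pareto point. This is the case, in particular, if $\{x:F(x)\preceq F(x^0)\}$ is bounded.
\end{theorem}
\begin{proof}
Let $z$ be an accumulation point and put $W:=z+B$. On $W$, let $L>0$ be a Lipschitz constant for all the $f_i$, and let $\Lambda^{-1}>0$ be a lower bound for the eigenvalues of $G$. We apply Theorem~\ref{th:principle} with $\xi^k=0$, $\delta_k=0$ and $\varphi_k=-k$.

Compatibility gives $G(x^k)\Delta^k=-t_kJF(x^k)^tw^k$ with $w^k\in\R^m_+$. By (\ref{eq:qc}),
\begin{equation}\label{eq:normal}
F(y)\preceq F(x^k)\quad\Rightarrow\quad\Phi_k(y)\leq0 .
\end{equation}
Since $\{F(x^k)\}$ is decreasing, (H1) holds.

By Proposition~\ref{pr:partial}, the numbers $Q_k$ are finite and decrease to zero. They are positive, because no step vanishes. Put $r_k:=\min\{1,\beta Q_k/L\}$. The same proposition shows that $F(y)\preceq F(x^k)$ for all $y\in z+r_kB$. Maximizing $\Phi_k$ over this ball in (\ref{eq:normal}), we get
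\[
\Phi_k(z)+r_k\|G(x^k)\Delta^k\|\leq0 .
\]
Let $\ell_k$ be the least positive integer with $2^{-\ell_k}\leq r_k/\Lambda$. This is a resolution, and (H3) holds with $y=z$.

Finally, $\ell_k=O(Q_k^{-1/2})$, and $\|\Delta^k\|^2\leq2\Lambda(Q_k-Q_{k+1})$ for $k\in K$. Since
\[
\sum_k(Q_k-Q_{k+1})Q_k^{-1/2}\leq2Q_0^{1/2},
\]
(H2) holds. Thus $x^k\to z$, and $z$ is critical by Proposition~\ref{pr:partial}.
\end{proof}

For Method~\ref{m2}, we first check that martingale noise is negligible. The proof is the usual count of oscillations by stopping times; compare L\'epingle~\cite{Lep}.

\begin{lemma}\label{le:noise}
Let $x^k$ be $\mathcal F_k$-measurable, and let $\xi^k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E[\xi^k|\mathcal F_k]=0$. Suppose that, for some constant $\rho$, we have $\xi^k=0$ whenever $\|x^k\|>\rho$. If $\{\ell_k\}$ is a deterministic resolution and $\sum_k\ell_k\mathbb E\|\xi^k\|^2<\infty$, then $\{\xi^k\}$ is almost surely negligible.
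\end{lemma}
\begin{proof}
The partial sums of $\sum\xi^k$ and $\sum\ip{\xi^k}{x^k}$ are martingales bounded in $L^2$, so they converge almost surely.

Fix $j$ and $\varepsilon$. Since $\pi_j(k)$ is $\mathcal F_k$-measurable, $\{Z_j^k\}_k$ is a martingale. By (\ref{eq:mark}), its increments have squared norm at most $2\|\xi^k\|^2$. Let $\tau_0$ be the first $k$ with $\ell_k\geq j$. Let $\tau_{i+1}$ be the first $k>\tau_i$ with $\|Z_j^k-Z_j^{\tau_i}\|>\varepsilon h_j/2$, or $\infty$ if there is none. Every interval counted by $\nu_j(\varepsilon,0)$ contains some $\tau_i$ with $i\geq1$. Orthogonality of martingale increments gives
\[
\frac{\varepsilon^2h_j^2}4\,\mathbb E\,\nu_j(\varepsilon,0)
\leq\sum_i\mathbb E\|Z_j^{\tau_{i+1}}-Z_j^{\tau_i}\|^2
\leq2\sum_{k:\,\ell_k\geq j}\mathbb E\|\xi^k\|^2 .
\]
The right-hand side is summable over $j$. It remains to let $\varepsilon$ run through the positive rationals.
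\end{proof}

\begin{theorem}\label{th:stoch}
In Method~\ref{m2}, with any Riemannian cost, suppose that
\[
\sum_kt_k=\infty,\qquad\sum_kt_k^2\log(k+2)<\infty .
\]
Then, almost surely on the event that $\{x^k\}$ is bounded, the sequence converges to a point $z\in X$. If $f$ is convex, then $z$ minimizes $f$ on $X$. If $f$ is $C^1$ and quasi-convex, then $\ip{\nabla f(z)}{y-z}\geq0$ for all $y\in X$.
\end{theorem}
\begin{proof}
It suffices to fix an integer $\rho$ and to argue on the event $\sup_k\|x^k\|\leq\rho$. Let $\Lambda^{-1}>0$ be a lower bound for the eigenvalues of $G$ on $\rho B$. Put $\ell_k:=\lceil\log_2(k+2)\rceil$ and $\varphi_k:=f(x^k)$. Put also
\[
\xi^k:=t_k(g^k-\hat g^k),\qquad\delta_k:=\Lambda t_k^2\|\hat g^k\|^2
\]
when $\|x^k\|\leq\rho$, and $\xi^k:=0$, $\delta_k:=0$ otherwise. Almost surely, $\{\xi^k\}$ is negligible by Lemma~\ref{le:noise}, and $\sum\ell_k\delta_k$ is finite because its expectation is finite.

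The optimality condition for $x^{k+1}$ is
\[
\ip{G(x^k)\Delta^k+t_k\hat g^k}{x^{k+1}-y}\leq0,\qquad y\in X .
\]
The choice $y=x^k$ gives $\|\Delta^k\|\leq\Lambda t_k\|\hat g^k\|$, and hence (H2). For general $y\in X$, it follows that
\begin{equation}\label{eq:subg}
\Phi_k(y)\leq\delta_k-t_k\ip{g^k}{x^k-y}.
\end{equation}
Under either hypothesis on $f$, we have $\ip{g^k}{x^k-y}\geq0$ whenever $f(y)\leq f(x^k)$. This gives (H1).

Let $z$ be an accumulation point with $f(z)=\liminf f(x^k)$. By the Cauchy--Schwarz inequality, $\sum h_{\ell_k}\|\Delta^k\|<\infty$. So, for (H3), it suffices to find points $y\in X$ arbitrarily close to $z$ with $f(y)\leq f(x^k)$ for all large $k\in K$. If $z$ is a local minimizer of $f$ on $X$, take $y=z$ and a small neighborhood $W$. Otherwise, take $W=\R^n$ and points $y\in X$ near $z$ with $f(y)<f(z)$. By Theorem~\ref{th:principle}, $x^k\to z$.

It remains to identify $z$. For $y\in X$, we have
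\[
\Phi_k(y)=\ip{\Delta^k}{G(z)(z-y)}-\ip{\xi^k}{x^k-y}+o(1)\,t_k\|\hat g^k\| .
\]
The first two terms have bounded partial sums. The martingale series $\sum t_k(\|\hat g^k\|-\mathbb E[\|\hat g^k\|\,|\,\mathcal F_k])$ converges almost surely on our event, so $\sum_{k<T}t_k\|\hat g^k\|=O(\sum_{k<T}t_k)$. Summing (\ref{eq:subg}) and using $\sum t_k=\infty$, we find
\[
\liminf_{k\to\infty}\ip{g^k}{x^k-y}\leq0 .
\]
If $f$ is convex, then $\ip{g^k}{x^k-y}\geq f(x^k)-f(y)$, and so $f(z)\leq f(y)$. If $f$ is $C^1$, then $\ip{g^k}{x^k-y}\to\ip{\nabla f(z)}{z-y}$.
\end{proof}

\begin{remark}
The steps $t_k=(k+1)^{-\gamma}$ are allowed for every $\gamma\in(1/2,1]$. Boundedness is automatic when $X$ is compact.
\end{remark}

\subsection{Divergence for the Other Costs}

Fix an integer $k_0\geq2$ and put
\[
r_k:=\frac1{(k+k_0)\log(k+k_0)} .
\]
Then $\sum r_k=\infty$, the differences $r_k-r_{k+1}$ are positive and decreasing, and $r_k^2/(r_k-r_{k+1})\to0$. The next lemma builds a function around a prescribed path.

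\begin{lemma}\label{le:real}
Let $S\subset\R^n$ be a compact segment, and let $D$ be a compact convex set with $0$ in its interior. Suppose that $x^k\in D_k:=S+r_kD$, and that $g^k\neq0$ is an outer normal to $D_k$ at $x^k$. Suppose also that $\|g^k\|+\|\Delta^k\|=O(r_k)$. Then there is a coercive, quasi-convex $C^1$ function $f$ with
\[
\nabla f(x^k)=g^k,\qquad f(x^{k+1})\leq f(x^k)-\|g^k\|\,\|\Delta^k\|\qquad(k\geq0).
\]
In particular, for every $\beta\in(0,1)$, Armijo's rule at $x^k$ accepts the unit step along $\Delta^k$.
\end{lemma}
\begin{proof}
Choose $\kappa>0$ with $\kappa B\subset D$, and put
\[
b_k:=\tfrac\kappa4(r_k-r_{k+1}),\qquad
C_k:=D_k-b_k\frac{g^k}{\|g^k\|},\qquad
\gamma_k:=2\|g^k\|\,\|\Delta^k\| .
\]
We have $D_{k+1}+4b_kB\subset D_k$ and $b_{k+1}\leq b_k$. It follows that $\gamma_k>0$ and
\begin{equation}\label{eq:nest}
C_{k+1}+2b_{k+1}B\subset C_k .
\end{equation}
At $x^k$, the function $\dist(\cdot,C_k)$ has value $b_k$ and gradient $g^k/\|g^k\|$.

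Choose a nondecreasing $C^1$ function $\psi_k$ that equals $0$ on $(-\infty,b_k/2]$, equals $\gamma_k$ on $[3b_k/2,\infty)$, and satisfies
\[
\psi_k(b_k)=\gamma_k/2,\qquad\psi_k'(b_k)=\|g^k\|,\qquad\psi_k'\leq\|g^k\|+2\gamma_k/b_k .
\]
Define
\[
f(x):=\dist(x,C_0+2b_0B)^2+\sum_{k\geq0}\psi_k(\dist(x,C_k)).
\]
The series converges uniformly, since $\gamma_k=O(r_k^2)$. By (\ref{eq:nest}), the gradients of its terms have disjoint supports. Their uniform norms tend to zero, because $\gamma_k/b_k\to0$. So $f$ is $C^1$, and it is clearly coercive.

Again by (\ref{eq:nest}), every sublevel set of $f$ at a positive level has the form $C_k+tB$. The zero sublevel set is the intersection of these sets. Hence $f$ is quasi-convex. Finally, $\nabla f(x^k)=g^k$ and $f(x^k)=\gamma_k/2+\sum_{l>k}\gamma_l$, which gives the required decrease.
\end{proof}

In a normed space, write $v\perp e$ if $\|v+te\|\geq\|v\|$ for all $t\in\R$. We use the following theorem of James~\cite{James}: in dimension at least three, if $u\perp e$ and $u'\perp e$ always imply $u+u'\perp e$, then the norm comes from an inner product.

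\begin{theorem}\label{th:converse}
Let $n\geq3$, and suppose that the exploration cost is not Riemannian. Then there are a coercive, quasi-convex $C^1$ function $f:\R^n\to\R$ and a point $x^0$ with the following property. For every $\beta\in(0,1)$, Method~\ref{m1} with $F=f$ and exact directions generates a bounded sequence whose accumulation points fill a nondegenerate segment.
\end{theorem}
\begin{proof}
After a translation, we may assume that $c_0$ is not a quadratic form. By the theorem of James, there are $u,u'$ and a unit vector $e$ such that, for the norm $\|\cdot\|_0$, we have $u\perp e$ and $u'\perp e$, but not $u+u'\perp e$. Put
\[
\lambda_x(w):=\argmin_{t\in\R}c_x(w+te),\qquad
g_x(w):=-\nabla c_x\big(w+\lambda_x(w)e\big).
\]
Both maps are continuous in $(x,w)$, and they are odd and homogeneous of degree one in $w$. Moreover, $\ip{g_x(w)}e=0$.

We have $\lambda_0(u)=\lambda_0(u')=0\neq\lambda_0(u+u')$. Thus $\lambda_0$ is not linear on $\Pi:=\operatorname{span}\{u,u'\}$, which must therefore be a plane. Since $\lambda_0(w+te)=\lambda_0(w)-t$, the function $\lambda_0$ is linear on every two-dimensional subspace containing $e$. Hence $e\notin\Pi$.

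\medskip\noindent
{\bf Step 1: a triangle with drift.}
We claim that there are $a_1,a_2,a_3\in\Pi$ with $a_1+a_2+a_3=0$ such that
\begin{equation}\label{eq:acute}
\ip{g_0(a_j-a_i)}{a_l-a_i}<0\qquad(j\neq i,\ l\neq i),
\end{equation}
\begin{equation}\label{eq:drift}
\gamma:=\lambda_0(a_2-a_1)+\lambda_0(a_3-a_2)+\lambda_0(a_1-a_3)>0 .
\end{equation}
The function $\bar c(w):=c_0(w+\lambda_0(w)e)$ is half the square of a norm on $\Pi$. Strict convexity of $c_0$ and $\ip{g_0(w)}e=0$ give
\[
\bar c(w-w')>\bar c(w)+\ip{g_0(w)}{w'}\qquad(w,w'\in\Pi,\ w'\neq0).
\]
Take $w=a_j-a_i$ and $w'=a_l-a_i$. We see that (\ref{eq:acute}) holds for every nondegenerate triangle that is equilateral for $\bar c$. By continuity, it holds for all nearby triangles too.

By the intermediate value theorem, for every $w\in\Pi\setminus\{0\}$ there is $w'\in\Pi$ with $\bar c(w)=\bar c(w')=\bar c(w+w')$. Suppose that $\gamma=0$ for all triangles satisfying (\ref{eq:acute}). Then, for all small $d,d'\in\Pi$,
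\[
\lambda_0(w+d)+\lambda_0(w'+d')=\lambda_0(w+w'+d+d').
\]
So $d\mapsto\lambda_0(w+d)-\lambda_0(w)$ is additive near $0$. Being continuous, it is linear there. Thus $\lambda_0$ is locally affine on the connected set $\Pi\setminus\{0\}$, and by homogeneity it is linear on $\Pi$. This is a contradiction.

Hence some triangle satisfies (\ref{eq:acute}) with $\gamma\neq0$. Translating it, and reversing its orientation if necessary, we obtain the claim.

\medskip\noindent
{\bf Step 2: the sequence.}
Since $0$ is the centroid, (\ref{eq:acute}) gives $\ip{g_0(a_j-a_i)}{a_i}>0$. By continuity, there are $\kappa,\rho>0$ with the following property, where $D:=\conv(\{a_1,a_2,a_3\}\cup\kappa B)$. If $j\neq i$, $\|x\|\leq3\rho$ and $\|w-(a_j-a_i)\|\leq\rho$, then $g_x(w)$ is a nonzero outer normal to $D$ at $a_i$, and
\begin{equation}\label{eq:close}
|\lambda_x(w)-\lambda_0(a_j-a_i)|\leq\gamma/6 .
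\end{equation}
Starting from $i_0=1$ and $\theta_0=0$, define
\[
x^k:=r_ka_{i_k}+\theta_ke,\qquad
w^k:=\frac{r_{k+1}}{r_k}a_{i_{k+1}}-a_{i_k},\qquad
\theta_{k+1}:=\theta_k+r_k\lambda_{x^k}(w^k).
\]
The labels $i_k$ are chosen in laps of three steps. A lap is either forward, $1\to2\to3\to1$, or backward, $1\to3\to2\to1$.

Take $k_0$ large, and consider a lap that starts at time $k$ with $|\theta_k|\leq3\rho/2$. During the lap, $\theta$ changes by at most $\rho/2$, and the iterates stay in $3\rho B$. By (\ref{eq:drift}), (\ref{eq:close}) and the oddness of $\lambda_0$, a forward lap increases $\theta$ by at least $\gamma r_k/4$, and a backward lap decreases it by at least as much.

Run forward laps until $\theta\geq\rho$, then backward laps until $\theta\leq-\rho$, and so on. Every lap then starts with $|\theta|\leq3\rho/2$. Every phase ends, because $\sum r_{3k}=\infty$. So $\{x^k\}$ is bounded, and its accumulation points form the segment $[-\rho,\rho]e$.

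Finally, put $S:=[-2\rho,2\rho]e$ and
\[
g^k:=r_kg_{x^k}(w^k)=-\nabla c_{x^k}(\Delta^k).
\]
Since $\ip{g^k}e=0$, the vector $g^k$ is an outer normal to $S+r_kD$ at $x^k$. Let $f$ be given by Lemma~\ref{le:real}. The last identity says that $\Delta^k$ is the exact direction at $x^k$, and the unit step is accepted.
\end{proof}

\begin{remark}\label{re:length}
In Theorem~\ref{th:full}, compatibility cannot be dropped, and continuity of $G$ is not enough. To see this, let $a,e$ be an orthonormal basis of $\R^2$, take $D=B$, and put $d_k:=r_k+r_{k+1}$. Define
\[
x^k:=(-1)^kr_ka+\theta_ke,\qquad\theta_{k+1}:=\theta_k+\epsilon_kd_k .
\]
Since $\sum d_k=\infty$, we can choose $\epsilon_k\to0$, with $\sup|\epsilon_k|\leq1/2$ as small as we wish, so that $\{\theta_k\}$ is bounded and divergent.

First apply Lemma~\ref{le:real} with $g^k=(-1)^kd_ka$. For the Euclidean cost, $\Delta^k$ is $\sigma$-approximate whenever $\epsilon_k^2\leq\sigma$. So, without compatibility, the theorem fails for every $\sigma>0$.

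Next apply the lemma with $g^k=(1-\epsilon_k^2)(-1)^kd_ka$. Bump functions with disjoint supports give a continuous positive definite field with $G(x^k)=I+(-1)^k\epsilon_k(ae^t+ea^t)$. For this field, $\Delta^k$ is the exact direction.

Finally, the choice $\epsilon_k=0$ shows that the convergent sequences of Theorem~\ref{th:full} can have infinite length.
\end{remark}

\section{Variational Rationality: When Does Self Regulation Settle?}\label{sec:vr}

In the terminology of \cite{BCOS}, a critical Pareto point is a local exploration trap: no direction repays the cost of considering it. For $n\geq3$, Theorems~\ref{th:full} and~\ref{th:converse} show that the following properties of an exploration cost are equivalent:
\begin{itemize}
\item[i)] for all $C^1$ quasi-convex needs, every bounded path of Method~\ref{m1} converges to a single trap;
\item[ii)] in every situation, the cost is a quadratic form in the direction.
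\end{itemize}
The quadratic cost of \cite{BCOS} is therefore forced by the conclusion, within the class of Definition~\ref{def:cost}. Its independence of the situation is not needed. With a cost that is not quadratic, three successive optimal adjustments can leave the agent displaced along a direction to which the needs are indifferent. Such displacements can accumulate forever, although every step is an improvement.

\section{Final Remarks}

Theorem~\ref{th:principle} gives convergence of the whole sequence under any locally Lipschitz metric, and it applies both to Armijo steps for several criteria and to stochastic subgradient steps for one criterion. Three questions are left open.

First, Theorem~\ref{th:full} assumes an accumulation point. For the Euclidean cost, one exists as soon as some point dominates all the iterates \cite{BCOS}. We have not determined which conditions on $G$ at infinity preserve this implication. Second, Theorem~\ref{th:converse} says nothing about nonquadratic costs in the plane. Third, we do not know whether the factor $\log(k+2)$ can be removed from Theorem~\ref{th:stoch}.

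\end{document}
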